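# Convexifying the rank on the ball of an induced norm: the spaces where the nuclear norm formulas are exact

Claude

*Autonomous unpublished manuscript*

**Abstract** On the unit ball of the spectral norm, the nuclear norm describes the convex hull of the matrices of bounded rank, as well as the quasiconvex and convex hulls of the rank. We ask for which induced norms between finite-dimensional real normed spaces these formulas persist, with the matching nuclear norm. For operators on one space of dimension $n\ge3$, the formula for rank at most $n-1$ holds exactly for $\ell_1^n$, $\ell_2^n$ and $\ell_\infty^n$, and the formula for the quasiconvex hull holds exactly for $\ell_2^n$, $\ell_1^3$ and $\ell_\infty^3$. For operators between two spaces of dimension at least 2, the formula for the convex hull (Fazel's theorem) holds if and only if both spaces are Euclidean, or one is $\ell_\infty^2$ and the unit ball of the other is a Hanner polytope.

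**Keywords** Rank function · Induced norm · Nuclear norm · Quasiconvex hull · Contractive projection · Hanner polytope

## 1 Introduction

The best convex or quasiconvex substitute for the rank depends on the bounded set of matrices on which one works. For the spectral ball, Hiriart-Urruty and Le [10] computed the convex hull of the matrices of rank at most $k$. From it they obtained the quasiconvex hull of the rank and a new proof of Fazel's theorem [6]. They attribute the simplicity of their formula to the particular norms involved. The spectral norm is induced by Euclidean norms, and we ask whether other vector norms could take their place. We use the following notation.

- $X,Y$ are finite-dimensional real normed spaces, identified when linearly isometric, and $B_X$ is the unit ball of $X$. The space $\ell_\infty^2=\ell_1^2$ is called *the square*.
- $\|T\|$ is the induced norm of $T:X\to Y$, and $T$ is a *contraction* if $\|T\|\le1$. A subspace is *1-complemented* if it is the range of a contractive projection.
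- $S_k$ is the set of contractions of rank at most $k$. Convex combinations are written with positive coefficients.
- $y\otimes f$ is the operator $u\mapsto f(u)y$. The *nuclear norm* is
$$\nu(T):=\min\Big\{\sum\|y_j\|\,\|f_j\| : T=\sum y_j\otimes f_j\Big\}=\max\{\operatorname{tr}(AT) : \|A:Y\to X\|\le1\}.$$
Its unit ball is $\operatorname{co}S_1$. It is unchanged by taking adjoints and does not increase under composition with contractions. For Euclidean spaces it is the sum of the singular values.
- $\operatorname{co}(\operatorname{rank})$ and $\operatorname{rank}_q$ are the largest convex and the largest quasiconvex minorants of the rank on the set of contractions.

An Auerbach basis of the range of $T$ gives $\nu(T)\le\|T\|\operatorname{rank}T$. Hence one half of each of the following formulas is always true:

$$\operatorname{co}S_k=\{T : \|T\|\le1,\ \nu(T)\le k\},\tag{H$_k$}$$
$$\operatorname{rank}_q(T)=\lceil\nu(T)\rceil\quad\text{for all contractions }T,\tag{Q}$$
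$$\operatorname{co}(\operatorname{rank})(T)=\nu(T)\quad\text{for all contractions }T.\tag{F}$$

For Euclidean spaces, these are the three theorems of [10]. No other norm can replace $\nu$ in (F), because $\operatorname{co}(\operatorname{rank})=\nu$ on $\operatorname{co}S_1$.

For $X=Y$ of dimension $n\ge3$, we determine when (H$_{n-1}$) holds (Theorem 1) and when (Q) holds (Theorem 2). We then find all pairs $(X,Y)$ that satisfy (F) (Theorem 3). No smoothness or symmetry of the norms is assumed.

Grussler and Giselsson [8] extended the description of $\operatorname{co}S_k$ to unitarily invariant norms. Barbier et al. [3] consider its gauge for arbitrary matrix norms, but obtain explicit expressions only in the unitarily invariant case. The closest results we know for induced norms come from quantum information. Aubrun et al. [2] show that $\nu$ and $\|\cdot\|$ never coincide when both dimensions are at least 2. Doolittle and Chitambar [5] study the analogue of (H$_k$) for stochastic matrices, and our two computations of this property in $\ell_1^n$ adapt their results. To our knowledge, the three classifications are new.

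## 2 The main result

**Theorem 1** *Let $X=Y$ have dimension $n\ge3$. Then (H$_{n-1}$) holds if and only if $X$ is $\ell_1^n$, $\ell_2^n$ or $\ell_\infty^n$.*

### 2.1 Accretive operators: a digest

A *state* of $X$ is a pair $(x,f)$ with $\|x\|=\|f\|=f(x)=1$. The operators $x\otimes f$ associated with states generate the closed convex cone
$$C=\{T:X\to X\mid \nu(T)=\operatorname{tr}T\}.$$
It contains all contractive projections.

An operator $W$ is *accretive* if $f(Wx)\ge0$ for all states, that is, if $\operatorname{tr}(WT)\ge0$ on $C$. By the Lumer–Phillips theorem, this is equivalent to $\|e^{-tW}\|\le1$ for all $t\ge0$ (see [4]). Let $\mathfrak g=\mathfrak g(X)$ be the space of those $K$ for which both $K$ and $-K$ are accretive. Then $L:=\operatorname{span}C$ is the annihilator of $\mathfrak g$ for the trace pairing. We need five facts.

**(a)** A contraction $P$ of $X$ satisfies $\operatorname{tr}P\le\operatorname{rank}P$, with equality only if it is a projection. Indeed, equality forces the eigenvalue 1 to have multiplicity $\operatorname{rank}P$, and this eigenvalue is semisimple because the powers of $P$ are bounded.

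**(b)** An accretive $W$ has $\operatorname{tr}W\ge0$, since $I\in C$. If $\operatorname{tr}W=0$, the contractions $e^{-tW}$ preserve volume, so they are isometries and $W\in\mathfrak g$. A point $T\in C$ lies on the relative boundary of $C$ exactly when $\operatorname{tr}(VT)=0$ for some accretive $V\notin\mathfrak g$. In particular, $I$ lies in the relative interior.

**(c)** Transposes refer to the inner product given by the ellipsoid of least volume containing $B_X$. Isometries are orthogonal, so the elements of $\mathfrak g$ are skew-symmetric and $L$ contains all symmetric operators. If $\mathfrak g$ contains all skew-symmetric operators, then $X$ is Euclidean. Otherwise $L$ contains a nonzero skew-symmetric operator.

**(d)** Let $\mathcal W\subset L$ be the compact set of operators $W=z\otimes h$ with $h(z)=1$ and $\|I-W\|\le1$. Let $\mathcal D=\mathcal D(X)$ be the convex cone it generates, which is closed. A rank-one operator is never skew-symmetric, so it has positive trace if it is accretive. When its trace is 1, we have $e^{-tW}=I-(1-e^{-t})W$. Hence $\mathcal D$ is the set of sums of accretive operators of rank at most one.

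**(e)** Let $Q$ be a contractive projection onto $E$. A state $(x,f)$ of $E$ extends to the state $(x,fQ)$ of $X$. Therefore the compression $V\mapsto QV|_E$ preserves accretivity. It maps $\mathfrak g(X)$ into $\mathfrak g(E)$ and $\mathcal D(X)$ into $\mathcal D(E)$.

By (a), property (H$_k$) has the following consequence:

$$\text{every contraction in $C$ of trace $k$ is a convex combination of contractive projections of rank $k$.}\tag{1}$$

### 2.2 Proof of Theorem 1

**Sufficiency**

The Euclidean case is [10, Theorem 1], and $\ell_\infty^n$ follows from $\ell_1^n$ by taking adjoints. For $\ell_1^n$ (compare [5, Theorem 1]), $\|T\|$ is the largest $\ell_1$-norm of a column, and $\nu(T)=\sum_i m_i$ with $m_i=\max_j|T_{ij}|$.

Let $\|T\|\le1$ and $\nu(T)\le n-1$. Choose $\lambda_i\in[0,1-m_i]$ with sum 1, and put $B_i=\{u\in B_X:u_i=0\}$. Let $t$ be a column of $T$ and let $c\in\mathbb R^n$, say with $|c_1|\ge|c_2|\ge\cdots$. Then
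$$\langle c,t\rangle\le|c_1||t_1|+|c_2|(1-|t_1|)\le(1-\lambda_1)|c_1|+\lambda_1|c_2|.$$
The right side is the support function of $\sum\lambda_iB_i$ at $c$, so every column lies in this set. Thus $T=\sum\lambda_iU_i$, where $U_i$ is a contraction whose $i$-th row is zero.

**Necessity**

We shall show that a non-Euclidean $X$ must have a very large cone $\mathcal D$. Two lemmas identify the spaces where this happens.

**Lemma 1** *If $\dim E=2$ and $I-A\in\mathcal D(E)$ for every contraction $A$, then $E$ is the square.*

*Proof* An accretive $W$ is the limit of $(I-e^{-tW})/t$ as $t\downarrow0$, so it lies in $\mathcal D$. In dimension 2 this means that $W=\sum\mu_j(I-y_j\otimes g_j)$, with states $(y_j,g_j)$ and $\mu_j>0$. If $f(Wx)=0$ for a state $(x,f)$, then after changes of sign
$$f(y_j)=g_j(x)=g_j(y_j)=1\quad\text{for all }j.\tag{2}$$

Take $K$ without real eigenvalues, and the least $s$ for which $W=sI+K$ is accretive. Then $f(Wx)=0$ for some state $(x,f)$, which we now fix. As $W$ is invertible, the $y_j$ in (2) are not all equal, and neither are the $g_j$. So the faces $\{y\in B_E:f(y)=1\}$ and $\{g\in B_{E^*}:g(x)=1\}$ are nondegenerate segments. An interior point of such a segment has only one norming functional, so these faces have the form $[x,x']$ and $[f,f']$.

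Now (2) forces $y_j=x$ or $g_j=f$. Hence every accretive $W$ with $f(Wx)=0$ is a nonnegative combination of the linearly independent operators
$$W_0=I-x\otimes f,\qquad W_1=I-x'\otimes f,\qquad W_2=I-x\otimes f'.$$
For $0<\varepsilon<1$, the operator $W_1+W_2-\varepsilon W_0$ is therefore not accretive. So there is a state $(y,g)$ with $f(y)\ge0$ and
$$g(x')f(y)+g(x)f'(y)-\varepsilon g(x)f(y)>2-\varepsilon .$$
If $g(x)\ge0$, the left side is at most $f(y)+g(x)-\varepsilon g(x)f(y)\le2-\varepsilon$. Thus $g(x)<0$. Letting $\varepsilon\to0$, we find $y\in B_E$ with $f(y)=1$ and $f'(y)=-1$. The parallelogram $\{|f|\le1,\ |f'|\le1\}$ contains $B_E$, and its vertices $\pm x,\pm y$ belong to $B_E$. □

**Lemma 2** *If $\dim X=n\ge3$ and $I-A\in\mathcal D(X)$ for every singular contraction $A$, then $X$ is $\ell_1^n$ or $\ell_\infty^n$.*

*Proof* The hypothesis passes to $X^*$. Let $Q$ be a contractive projection onto a proper subspace $E$, and let $A$ be any contraction of $E$. Compressing $I-AQ$ gives $I-A\in\mathcal D(E)$. By Lemma 1, all 1-complemented planes are squares. By induction on $n$, all 1-complemented hyperplanes are polyhedral.

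Call a state $(x,f)$ *extreme* if $x$ and $f$ are extreme points of $B_X$ and $B_{X^*}$. Fix such a state, and put
$$m=n-1,\qquad G=\{u\in B_X:f(u)=1\},\qquad G^*=\{g\in B_{X^*}:g(x)=1\}.$$

*Step 1. There is a basis $x,z_1,\dots,z_m$, with dual basis $f,h_1,\dots,h_m$, such that*
$$\|I-z_j\otimes h_j\|\le1,\qquad x+z_j\in G,\qquad f_j:=f-2h_j\in G^*.\tag{3}$$

Write $I-x\otimes f=\sum\mu_jW_j$, with $\mu_j>0$ and distinct $W_j=z_j\otimes h_j\in\mathcal W$. Put $Q_j=I-W_j$. The extreme point $x$ is a convex combination of the $Q_jx$, so $h_j(x)=0$. Likewise $f(z_j)=0$.

Since $f=fQ_j$, the restriction of $f$ to the polyhedral space $\ker h_j$ is an extreme functional. Hence $G\cap\ker h_j$ spans $\ker h_j$. At least two of these hyperplanes differ, because $I-x\otimes f$ has rank $m\ge2$. So $G$ spans $X$, and dually $G^*$ spans $X^*$. The closed cone $\Lambda$ generated by $G-x$ therefore spans $\ker f$. It is pointed, since every $g\in G^*$ is nonpositive on it.

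For $t\ge0$, the contraction $e^{-tW_j}$ fixes $x$ and $f$, so it maps $\Lambda$ into itself. On $\ker f$ we have $\mu_iW_i=I-\sum_{j\ne i}\mu_jW_j$. By the Lie product formula, $e^{tW_i}$ also maps $\Lambda$ into itself. (Thus $W_i$ is Lyapunov-like on $\Lambda$, in the sense of [7].) The limits $Q_i=\lim e^{-tW_i}$ and $W_i=\lim e^{-t}e^{tW_i}$, as $t\to\infty$, preserve $\Lambda$ too.

As $W_i+Q_i=I$, every extreme ray of $\Lambda$ is an eigendirection of every $W_i$. In a basis of $\ker f$ taken from these rays, the $W_i$ are distinct diagonal matrix units with $\sum\mu_iW_i=I$. So there are $m$ of them, and $h_i(z_j)=\delta_{ij}$.

Finally, $\prod_{i\ne j}Q_i=x\otimes f+z_j\otimes h_j$ is a contractive projection onto a plane. The unit ball of this plane is a parallelogram, in which $x$ is a vertex and $f$ defines an edge. Rescale $z_j$ and $h_j$ so that this edge is $[x,x+z_j]$. Then $f-2h_j$ has norm one on the plane. It factors through the projection, so it has norm one on $X$. This proves (3).

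The roles of $X$ and $X^*$ in (3) are symmetric, with $(z_j,h_j)$ replaced by $(-2h_j,-z_j/2)$.

*Step 2. The faces of dimension one and two.*

Write the points of $G$ as $x+\sum t_jz_j$. By (3), in these coordinates $G$ lies in $[0,1]^m$, contains $0$ and the unit vectors $e_j$, and is stable under replacing a coordinate by 0. Also $\|z_j\|=2$ and $\|h_j\|\le1$.

A point of $G$ at distance less than $1/m$ from $x$ has $\sum t_j<1$, so it is not extreme unless it equals $x$. Step 1 applies at every extreme point of $G$, so these points are $1/m$-separated. Hence $G$ is a polytope. Its edges at $x$ are the segments $[x,x+z_j]$, and all its edges have length 2.

For $i\ne j$, let $G_{ij}$ be the face on which only $t_i$ and $t_j$ may be nonzero. Let $w=(a,b)$ be the neighbour of $e_i$ in this polygon other than 0. Step 1 at the state $(x+z_i,f)$ gives a functional with values in $[0,1]$ on $G$, equal to 0 at the points $0,e_i$ and to 1 at $w$. On $G_{ij}$ it equals $t_j/b$, and evaluation at $e_j$ gives $b=1$. If $a>0$, then $[e_j,w]$ is an edge of length $2a$, so $a=1$. Thus $G_{ij}$ is either the triangle $\operatorname{co}\{0,e_i,e_j\}$ or all of $[0,1]^2$.

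The same statements hold for $G^*$ and its faces $G^*_{ij}$, in the coordinates $f-2\sum s_jh_j$. The pairing between points of $G^*$ and $G$ is $1-2\sum s_jt_j$, and it is at least $-1$. So at least one of $G_{ij}$ and $G^*_{ij}$ is a triangle.

*Step 3. Conclusion.*

Write $i\sim j$ if $i=j$ or $G^*_{ij}$ is a triangle. Fix $i$. The neighbours of the vertex $f_i$ in $G^*$ include $f$ and all $f_j$ with $j\sim i$, $j\ne i$. So the dual basis attached to the extreme state $(x,f_i)$ contains $-h_i$ and these $h_j-h_i$.

Let $z'$ be the basis vector paired with $-h_i$. Then $f_i(z')=0$ and $h_j(z')=-1$ for all $j\sim i$, whence $f(z')=-2$. The point $-(x+z')$ therefore lies in $G$, and it has $t_j=1$ for all $j\sim i$. For distinct $j,l\sim i$, it follows that $G_{jl}$ is not a triangle, so $j\sim l$. Thus $\sim$ is an equivalence relation.

By duality, so is the relation defined by the triangles $G_{ij}$. Every pair of indices is related by at least one of these two equivalence relations, so one of them has a single class. Passing to $X^*$ if necessary, assume that it is $\sim$. Then $G=[0,1]^m$. The injective contraction $(f,f_1,\dots,f_m):X\to\ell_\infty^n$ maps $B_X$ onto a set containing every sign vector, so it is an isometry. □

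We return to the theorem and assume (H$_{n-1}$). By (b), the operator $T_0=\frac{n-1}{n}I$ lies in the relative interior of $C$, and its norm is less than 1. So (1) gives $I-T\in\operatorname{co}\mathcal W$ for all $T\in L$ of trace $n-1$ near $T_0$. Hence $\mathcal W$ spans $L$, that is,
$$K\in\mathfrak g(X)\iff\operatorname{tr}(KW)=0\ \text{ for all }W\in\mathcal W.\tag{4}$$
Let $Q$ be a contractive projection onto $E$. By (e), the compression of each $W\in\mathcal W$ lies in $\mathcal D(E)$, which annihilates $\mathfrak g(E)$. So (4) yields
$$K\in\mathfrak g(E)\ \Longrightarrow\ KQ\in\mathfrak g(X).\tag{5}$$

*First case: $\mathfrak g(X)\ne0$.* Let $W=zh^T\in\mathcal W$, $Q=I-W$ and $K\in\mathfrak g(X)$. Then $h^TKz=0$. By (e) and (5), $QKQ\in\mathfrak g(X)$, so
$$K':=K-QKQ=(Kz)h^T-z(Kh)^T$$
is skew-symmetric. We have $K'z=Kz$ and $K'^Th=-Kh$. If one of these vectors is nonzero, then $K'$ has rank two, and its range is $\operatorname{span}(z,Kz)=\operatorname{span}(h,Kh)$. In this plane both $z$ and $h$ are orthogonal to $Kz\ne0$, so $W$ is symmetric.

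Thus each $zh^T\in\mathcal W$ is symmetric or satisfies $z,h\in X_0:=\bigcap_{K\in\mathfrak g}\ker K$. Take $u\ne0$ orthogonal to $X_0$, and any $v\in X_0$. By (4), $uv^T-vu^T\in\mathfrak g$. This operator must annihilate $v$, so $v=0$. Hence $X_0=0$ and all elements of $\mathcal W$ are symmetric. By (4) and (c), $X$ is Euclidean.

*Second case: $\mathfrak g(X)=0$.* Now $C$ has nonempty interior, and by (5) we have $\mathfrak g(E)=0$ for every 1-complemented $E$. We claim that $C$ contains the convex set
$$O=\{T:\operatorname{tr}T=n-1,\ \|T\|<1\}.$$
Otherwise, since $T_0\in O$, some $T\in O$ lies on the boundary of $C$. Then $\operatorname{tr}(VT)=0$ for an accretive $V\ne0$. By (1), $T=\sum\lambda_jQ_j$ with contractive projections $Q_j=I-z_j\otimes h_j$. The compression of $V$ to the range of $Q_j$ is accretive and has trace zero, so $Q_jVQ_j=0$ by (b). Hence $V$ has the form $z_j\otimes a_j+b_j\otimes h_j$ for every $j$.

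If $V$ has rank two, its range contains all the $z_j$. If $V=b\otimes a$, then for each $j$ either $z_j$ is parallel to $b$ or $h_j$ is parallel to $a$. In both situations $I-T=\sum\lambda_jz_j\otimes h_j$ has rank at most two. But $I-T$ is invertible and $n\ge3$. This proves the claim.

By taking limits, every contraction $T$ of trace $n-1$ lies in $C$, and so $I-T\in\mathcal D$ by (1). Given a singular contraction $A$, apply this to $T=(1-t)I+tA$, where $t=1/(n-\operatorname{tr}A)\in(0,1]$. We obtain $I-A\in\mathcal D$, and Lemma 2 completes the proof. □

**Remark** If $X=Y$ is strictly convex or smooth, then (H$_k$) for a single $k$ with $2\le k\le n-1$ already forces $X$ to be Euclidean.

By duality, we may assume strict convexity. If $X$ is not Euclidean, take a skew-symmetric $K\ne0$ in $L$. The contact points of $B_X$ with the ellipsoid in (c) span $X$, so one of them satisfies $Kx\ne0$. Then $xx^T\in C$. Consider the operators of trace $k$
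$$T=\alpha xx^T+\beta I+\varepsilon K,\qquad\beta=(k-\alpha)/n.$$
For $\varepsilon=0$ and $0<\alpha<k$, $T$ lies in the relative interior of $C$, and its norm $\alpha+\beta$ crosses 1 at $\alpha=(n-k)/(n-1)$. So we can arrange $\varepsilon\ne0$, $\alpha>0$, $T\in C$ and $\|T\|=1$.

Take a unit vector $y$ such that $v=Ty$ has norm one. By strict convexity, all the projections given by (1) send $y$ to $v$, so $Tv=v$. Hence $v^Tv=\alpha(x^Tv)^2+\beta v^Tv$. Since $\alpha+\beta=x^TTx\le1$, the vector $v$ is parallel to $x$. Then $Tx=x$ gives $Kx=0$, a contradiction.

## 3 A first application: the spaces where the quasiconvex hull is the rounded nuclear norm

As recalled in [10], $\operatorname{rank}_q(T)$ is the least $k$ with $T\in\operatorname{co}S_k$. So (Q) says that (H$_k$) holds for every $k$. The cases $k\le1$ and $k\ge\min(\dim X,\dim Y)$ are automatic. In particular, (Q) holds whenever one of the spaces is a plane.

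**Theorem 2** *Let $X=Y$ have dimension $n\ge3$. Then (Q) holds if and only if $X$ is Euclidean, $\ell_1^3$ or $\ell_\infty^3$.*

*Proof* By Theorem 1 and duality, it suffices to show that (H$_k$) fails in $\ell_1^n$ for $2\le k\le n-2$. We use the erasure matrix of [5]. Put
$$Te_j=\tfrac12(e_j+e_4)\quad(j\le3),\qquad Te_j=e_j\quad(5\le j\le k+2),$$
and $Te_j=0$ otherwise. Then $\|T\|=1$ and $\nu(T)=k$.

Suppose that $T$ is a convex combination of operators $U\in S_k$. When $Te_j\ne0$, each $Ue_j$ lies in the smallest face of $B_X$ containing $Te_j$. So $Ue_j=(1-a_j)e_j+a_je_4$ with $a_j\in[0,1]$ for $j\le3$, and $Ue_j=e_j$ for $5\le j\le k+2$. From $\nu(U)\le k$ we get
$$3-(a_1+a_2+a_3)+\max_ja_j\le2 .$$
Each $a_j$ has mean $1/2$ over the combination, so the left side has mean at least 2. Equality requires $a_1=a_2=a_3=1/2$ for every $U$. But then $\operatorname{rank}U\ge k+1$. □

## 4 A further step: the pairs of spaces that satisfy Fazel's theorem

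A *Hanner space* is a space obtained from copies of $\mathbb R$ by finitely many $\ell_1$-sums and $\ell_\infty$-sums. Its unit ball is called a Hanner polytope, and its dual is again a Hanner space. We use the theorem of Hansen and Lima [9]: a finite-dimensional real normed space is a Hanner space if and only if any three pairwise intersecting closed balls in it have a common point.

**Theorem 3** *Let $X$ and $Y$ have dimension at least 2. Then (F) holds if and only if both spaces are Euclidean, or one is the square and the other is a Hanner space.*

*Proof* The set $\{(U,t):\|U\|\le1,\ \operatorname{rank}U\le t\le\dim X\}$ is compact, and so is its convex hull. Thus (F) says that every contraction $T$ is a convex combination of contractions such that
$$T=\sum\lambda_jU_j,\qquad\sum\lambda_j\operatorname{rank}U_j=\nu(T).\tag{6}$$
This property passes from $(X,Y)$ to $(Y^*,X^*)$. It also passes to any pair of 1-complemented subspaces: extend $T$ by the projection, which does not change $\nu(T)$, and compress (6).

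Call a contraction $U$ *tight* if $\nu(U)=\operatorname{rank}U$. By convexity of $\nu$, the $U_j$ in (6) are tight. If $U$ is tight, choose a contraction $A:Y\to X$ with $\operatorname{tr}(AU)=\operatorname{rank}U$. By (a), $AU$ and $UA$ are contractive projections of the same rank as $U$, and $U$ maps the range of the first isometrically onto the range of the second. In particular, an injective tight operator is an isometric embedding.

We treat the square first.

**Lemma 3** *The pair $(\ell_\infty^2,Y)$ satisfies (F) if and only if $Y$ is a Hanner space.*

*Proof* If $T:\ell_\infty^2\to Y$ has columns $s,d$, then $\|T\|=\max\|s\pm d\|$ and $\nu(T)=\|s\|+\|d\|$.

*Only if.* Let $y_1=s+d$ and $y_2=s-d$ satisfy $\max\|y_i\|=1$. Group the terms of (6) as $T=R+cU$, where $c$ is the total weight of the terms of rank two and $\|U\|\le1$. No term is zero, since $\|T\|=1$. So $\nu(T)=1+c$ and $\nu(R)\le1-c$.

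Let $z,w$ be the columns of $R$. Adding $\|s\|\le\|z\|+c$ and $\|d\|\le\|w\|+c$, we see that both are equalities and that $\nu(R)=1-c$. Hence $\|z\|=1-\|d\|$ and $\|y_i-z\|\le\|w\|+c=\|d\|$. By translation and scaling, for any points $y_0,y_1,y_2$ and $\rho=\frac12\|y_1-y_2\|$, there is $z$ with
$$\|z-y_1\|\le\rho,\qquad\|z-y_2\|\le\rho,\qquad\|z-y_0\|\le\max_i\|y_i-y_0\|-\rho .$$
If the mutual distances are at most $2r$, some point is within $r$ of $y_0$ and within $r-\rho$ of $z$. So three pairwise intersecting balls of equal radius have a common point.

The passage to arbitrary radii is classical [11], and we recall it. Given three pairwise intersecting balls $B(y_i,r_i)$, let $p$ minimize $\psi(p)=\max_i(\|p-y_i\|-r_i)$, and suppose that $\psi(p)>0$. Put $r=\max r_i$. For the indices attaining the maximum in $\psi(p)$, let
$$y_i'=y_i+(r-r_i)\frac{y_i-p}{\|y_i-p\|},$$
and let $y_i'=y_i$ for the others. The balls $B(y_i',r)\supset B(y_i,r_i)$ have a common point $q$. For a maximizing index, $\|q-y_i'\|\le r<\|p-y_i'\|$. So the norm has a negative derivative in the direction $q-p$ at $p-y_i'$, and hence at its positive multiple $p-y_i$. This contradicts the choice of $p$. By [9], $Y$ is a Hanner space.

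*If.* Put $v_1=(1,0)$, $v_2=(1,1)$, $v_3=(0,1)$, $v_4=(-1,1)$ and $\varphi_j=\det(v_j,\cdot)$. The matrix $M=(|\varphi_j(v_i)|)$ is symmetric and invertible, and the solution of $Mr=a$ is
$$r=\tfrac12\,(a_2+a_4-2a_1,\ \ a_1+a_3-a_2,\ \ a_2+a_4-2a_3,\ \ a_1+a_3-a_4).$$
If $a_i=N(v_i)$ for a seminorm $N$, the triangle inequality gives $r\ge0$. Write $r(T)$ for this vector when $N(v)=\|Tv\|$. For $r\ge0$, let
$$Z(r)=\Big\{\sum y_j\otimes\varphi_j:\ y_j\in Y,\ \|y_j\|\le r_j\Big\}.$$
The support function of $Z(r)$ at $A:Y\to\mathbb R^2$ is $\sum r_jN(v_j)$, where $N(v)=\|\det(v,A\,\cdot)\|_{Y^*}$. It thus equals $\langle Mr,\sigma\rangle$ for some $\sigma\ge0$ depending only on $A$. Consequently, for $r,r'\ge0$,
$$Mr\le Mr'\ \Longrightarrow\ Z(r)\subset Z(r').\tag{7}$$

We claim that $T\in Z(r(T))$ whenever $Y$ is a Hanner space.

- If $Y=\mathbb R$, then $T$ or $-T$ is a nonnegative combination of some $\varphi_j$ and $\varphi_{j+1}$, where $\varphi_5=-\varphi_1$. These two functionals never have opposite signs at a $v_i$, so the coefficients form the vector $r(T)$.
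- For an $\ell_1$-sum and $T=(T_1,T_2)$, we have $r(T)=r(T_1)+r(T_2)$, and the two decompositions combine.
- For an $\ell_\infty$-sum, we have $Mr(T_i)\le Mr(T)$. By (7), both components decompose with the bounds $r(T)$.

Now let $\|T\|\le1$ and $a_i=\|Tv_i\|$. Write $T=\sum r_jR_j$, where $r=r(T)$, $R_j=u_j\otimes\varphi_j$ and $\|u_j\|\le1$. Suppose that $r_2\ge r_4$, the other case being symmetric. Then
$$T=r_1R_1+r_3R_3+2(r_2-r_4)\,\frac{R_2}{2}+2r_4\,\frac{R_2+R_4}{2}.$$
The four operators are contractions, because $|\varphi_2|+|\varphi_4|=2\|\cdot\|_\infty$. The weights add up to $a_4\le1$, and we give the remaining weight to 0. The weighted sum of the ranks is at most $r_1+r_3+2r_2+2r_4=a_1+a_3=\nu(T)$. □

Fazel's theorem, Lemma 3 and duality give the sufficiency in Theorem 3.

Conversely, assume (F). By [2], some contraction has $\nu(T)\ge19/18$, so (6) provides a tight operator of rank at least two. Hence some space $E$ of dimension at least 2 is isometric to 1-complemented subspaces of both $X$ and $Y$. Choose $E$ of least dimension. The pairs $(E,E)$, $(E,Y)$ and $(E^*,X^*)$ satisfy (F).

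*Step 1. $E$ is the Euclidean plane or the square.*

We use the notation of Section 2.1 in $E$. By (6) and (a), every contraction in $C$ is a convex combination of contractive projections.

Suppose that $\dim E=2$ and $E$ is not Euclidean. Then $\mathfrak g=0$, so $I$ is interior to $C$. For any contraction $A$ and small $t>0$, we get $(1-t)I+tA=\sum\lambda_jP_j$ with contractive projections $P_j$. Each $I-P_j$ lies in $\mathcal D$ (for $P_j=0$, use an Auerbach basis). Hence $I-A\in\mathcal D$, and $E$ is the square by Lemma 1.

Suppose next that $\dim E\ge3$. By minimality, every contractive projection other than $I$ has rank at most one, so $E$ is not Euclidean. By (b), $I$ cannot occur in the decomposition of a relative boundary point of $C$. Therefore
$$\nu(T)=\operatorname{tr}T=\|T\|\quad\text{on the relative boundary of }C.\tag{8}$$
It follows that
$$R\in L,\quad\operatorname{tr}R=\|R\|\quad\Longrightarrow\quad R\in C.\tag{9}$$
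Indeed, $R+sI\in C$ for large $s$, and by (8) this ray avoids the relative boundary for all $s>0$.

By (c), $L$ contains a skew-symmetric $K\ne0$. It has trace zero, so $K\notin C$. Hence $K+sI$ lies on the relative boundary of $C$ for some $s>0$. After scaling, we obtain an invertible $T$ with $\nu(T)=\|T\|=1$.

Write $T$ as a convex combination of operators $y_j\otimes f_j$ with $\|y_j\|=\|f_j\|=1$, and let $\|Tx\|=\|x\|=1$. The $f_j$ span $E^*$ and satisfy $|f_j(x)|=1$. So $x$ is an extreme point, and the face $\{g\in B_{E^*}:g(x)=1\}$ has an interior point $f$ relative to the hyperplane $g(x)=1$.

As $\dim E\ge3$, there is a symmetric $S\ne0$ with $Sx=0$ and $\operatorname{tr}S=0$. Put $R=x\otimes f+\varepsilon S\in L$, with $\varepsilon>0$ small. For every $g\in B_{E^*}$, the functionals $\pm f+\varepsilon S^*g$ lie in $B_{E^*}$, and $R^*g$ lies on the segment joining them. Since $Rx=x$, we get $\|R\|=1=\operatorname{tr}R$.

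By (9), $R$ is a convex combination of operators $y\otimes g$ associated with states. Since $R$ fixes the extreme point $x$, each $y$ equals $\pm x$. So the range of $S$ lies in $\mathbb Rx$. This range is also orthogonal to $x$, which contradicts $S\ne0$.

*Step 2. If $E$ is Euclidean, so are $X$ and $Y$.*

Let $Y_0\subset Y$ be a plane, and let $T:\ell_2^2\to Y$ map the unit disc onto the ellipse of largest area in $B_{Y_0}$. There are linearly independent unit vectors $u_1,u_2$ and functionals $g_i\in B_{Y^*}$ with $g_i(Tu_i)=1$. Every $U_j$ in (6) satisfies $g_i(U_ju_i)=1$. Hence $U_j^*g_i=u_i$, and $U_j$ has rank two.

So $\nu(T)=2$. Being tight and injective, $T$ is an isometry onto $Y_0$. All planes in $Y$ are thus Euclidean, and so is $Y$, by the parallelogram law. The same argument applies to $X^*$.

*Step 3. If $E$ is the square, then $X$ and $Y$ are Hanner spaces and one of them equals $E$.*

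The first assertion follows from Lemma 3. In a Hanner space, the coordinate subspaces are 1-complemented Hanner spaces, and those of dimension 3 are $\ell_1^3$ or $\ell_\infty^3$. By duality, it remains to disprove (F) for three pairs.

For $(\ell_1^3,\ell_\infty^3)$, the contractions are the matrices with entries in $[-1,1]$. An invertible sign matrix is an extreme point, so (6) would make it tight. It would then be an isometry between these two spaces, which is impossible.

For $(\ell_1^3,\ell_1^3)$ and $(\ell_\infty^3,\ell_1^3)$, take respectively
$$T=\frac12\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix},\qquad T=\frac14\begin{pmatrix}1&-1&0\\0&1&-1\\-1&0&1\end{pmatrix}.$$
The first matrix is a familiar obstruction in coupling theory (see [1]). Both are contractions, and splitting them into rows gives $\nu(T)\le3/2$. In both cases there are unit vectors $u_1,u_2,u_3$ such that $Tu_i$ is a unit vector of $\ell_1^3$ with zero $i$-th coordinate: use basis vectors in the first case and nonconstant sign vectors in the second.

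Every contraction in a convex decomposition of $T$ inherits this property, which no operator of rank at most one can have. Hence $\operatorname{co}(\operatorname{rank})(T)\ge2>\nu(T)$. □

**Remarks**

1. When both dimensions are at least 3, Fazel's theorem characterizes Euclidean spaces. For any other pair of such spaces, the convex hull of the rank on the contractions is not the restriction of a norm.
2. In [10], the convex hull is derived from the quasiconvex hull with the help of singular values. Some additional ingredient is indeed needed, since $X=Y=\ell_1^3$ satisfies (Q) but not (F). In the other direction, Theorem 3 shows that (F) always implies (Q).
3. Two questions are left open. The first is to classify the pairs $X\ne Y$ that satisfy (Q). The second is whether, for $X=Y$, property (H$_k$) for a single $k$ with $2\le k\le n-2$ forces a Euclidean norm without smoothness or strict convexity.
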